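# Non-Gaussian Component Analysis at the Information Bound for Every Signal Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Gaussian component analysis (NGCA) looks for the subspace that carries the non-Gaussian part of a distribution. Sasaki, Niu and Sugiyama (2016) proved that least-squares NGCA converges at rate $n^{-1/2}$, in fixed dimension, to a subspace determined by its basis functions. We find the exact asymptotic minimax error for the true subspace and give a version of their algorithm that attains it. For every $k$-dimensional signal distribution with finite covariance and every ambient dimension $d=o(n)$, the optimal squared error is $(d-k)\operatorname{tr}(V)/n$ to first order. Here $V$ is the inverse Fisher information relative to the Gaussian, extended to arbitrary distributions. The algorithm is given neither the signal distribution nor $k$, and it needs no density, smoothness or higher moments. The matching lower bound is non-asymptotic and holds even when the signal distribution is known.

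## 1 Introduction

NGCA reduces dimension by discarding an independent Gaussian part of the data (Blanchard et al., 2006). The remaining signal has an unknown distribution, and its coordinates may be dependent. The accuracy of an NGCA method therefore depends on how well its test functions suit a distribution that the user does not know.

Least-squares NGCA (LSNGCA), due to Sasaki et al. (2016), learns these functions by estimating the log-density gradient and then computes one eigendecomposition. Its main theorem gives the rate $n^{-1/2}$ in fixed dimension. However, the limit in that theorem is the population version of the algorithm, which can differ from the true subspace. Other methods converge to the true subspace under assumptions on the signal or on the test functions. To our knowledge, none has been shown to attain the optimal constant in the NGCA model with an unknown signal distribution, even in fixed dimension.

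In this paper, we add a screening step to LSNGCA and change its gradient model. The resulting estimator finds the signal dimension, converges to the true subspace, and is asymptotically normal with the smallest possible error. These statements hold for every signal distribution with finite covariance and for every $d=o(n)$. The condition $d=o(n)$ is necessary whenever the optimal constant is positive.

Section 2 sets up the problem and reviews earlier guarantees. Section 3 describes the algorithm, and Section 4 states the results. Section 5 evaluates the constant in examples, and Section 6 concludes. All proofs are in Appendix A.

## 2 Review of Existing Results

### 2.1 Problem Setting

Call a distribution $q$ on $\mathbb R^k$ *irreducible* if no invertible affine image of $z\sim q$ has a standard normal coordinate independent of its other coordinates. For $k=1$ this only excludes Gaussians. Unless stated otherwise, $q$ is irreducible, with mean zero and identity covariance.

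Let $k\ge1$ and $m=d-k\ge1$. We observe $n$ independent copies of
$$
x=\mu+M\binom{z}{\xi},\qquad z\sim q,\quad \xi\sim N(0,I_m),\tag{1}
$$
where $z$ and $\xi$ are independent and $M$ is invertible. Let $\mathcal P_d(q)$ be the class of these distributions as $\mu$ and $M$ vary. The target is the *non-Gaussian index space*
$$
\mathcal L=M^{-\top}\mathcal L_0,\qquad \mathcal L_0=\mathbb R^k\times\{0\}.
$$
The usual signal-plus-noise model, with finite nonsingular covariance, takes the form (1) once all Gaussian coordinates have been moved into $\xi$. Irreducibility is thus the condition that identifies $\mathcal L$.

For an estimate $\widehat{\mathcal L}$, let $\widehat\Pi$ and $\Pi_0$ be the orthogonal projectors onto $M^\top\widehat{\mathcal L}$ and $\mathcal L_0$. Subscripts 1 and 2 denote blocks of sizes $k$ and $m$. Our loss is
$$
\Delta=\tfrac12\|\widehat\Pi-\Pi_0\|_F^2 .
$$
If $\dim\widehat{\mathcal L}=k$, this is the sum of squared sines of the principal angles between $\Sigma^{1/2}\widehat{\mathcal L}$ and $\Sigma^{1/2}\mathcal L$, where $\Sigma=MM^\top$.

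Sasaki et al. use the smallest Frobenius distance $\mathcal D$ between orthonormal bases. It satisfies $\mathcal D^2=\Delta(1+O(\Delta))$ when $\Sigma=I$, and $\mathcal D=O(\sqrt\Delta)$ for any fixed $\Sigma$.

### 2.2 Least-Squares NGCA

For whitened data $y$ with smooth density $p$, the vector $\nabla\log p(y)+y$ lies in the whitened index space. LSNGCA fits a model $g$ to $\nabla\log p$ by penalized least squares (Cox, 1985; Sasaki et al., 2014). It returns the leading eigenspace of the second-moment matrix of $g(y)+y$.

Theorem 1 of Sasaki et al. (2016) states that $\mathcal D(\widehat{\mathcal L},\mathcal L^*)=O_p(n^{-1/2})$. The space $\mathcal L^*$ is the leading eigenspace of a population matrix $\Gamma^*$, built from a fixed basis and positive limiting penalties $\lambda_j^*$. The whitening-free variant of Shiino et al. (2016) has a guarantee of the same kind.

The hypotheses of that theorem do not imply $\mathcal L^*=\mathcal L$. Take $d=2$, $M=I$, a Laplace signal, and one basis function per coordinate, centered at the origin with unit width. The population fit is $g_j(y)=-\theta_jy_je^{-|y|^2/2}$, where $\theta_j>0$ tends to zero as $\lambda_j^*\to\infty$. By symmetry $\Gamma^*$ is diagonal, with entries $E[y_j^2(1-\theta_je^{-|y|^2/2})^2]$. Choose $\lambda_1^*$ so that $\theta_1<1$, which gives $\Gamma^*_{11}<1$. For large $\lambda_2^*$ we then have $\Gamma_{22}^*>\Gamma_{11}^*$, so $\mathcal L^*\perp\mathcal L$.

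### 2.3 Guarantees for the True Subspace

Blanchard et al. (2006) showed that $E[yh(y)-\nabla h(y)]$ belongs to the whitened index space for any regular $h$, and they controlled its empirical version. Diederichs et al. (2013) obtained a squared error of order $\min\{d,\log J\}/n$ from $J$ test functions, and also treated unknown $k$. They assume a bounded density factor and a sufficiently rich family of test functions, and their constant depends on that family. Bean (2014) studied a characteristic-function estimator and its fixed-dimension asymptotics.

Tan and Vershynin (2018) and Goyal and Shetty (2019) gave polynomial-time guarantees under quantitative non-Gaussianity assumptions. Dudeja and Hsu (2022) studied statistical and computational rates for one hidden direction.

The closest results on constants assume independent signal coordinates. Virta et al. (2016) and Risk et al. (2019) analyze prescribed contrast functions in that setting. Hyvärinen (1997) identified the score as the best contrast for a known source density. Amari and Cardoso (1997) and Chen and Bickel (2006) developed efficient independent component analysis, with smooth independent sources of which at most one is Gaussian. For smooth signals, the form of our constant is the one these works suggest. Our contribution is to prove the bound, and attain it, for arbitrary unknown $q$ and growing $d$.

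## 3 Screened LSNGCA

### 3.1 A Screening-Based Algorithm for NGCA

Write $\mathbb E_n$ for the sample average, and put
$$
\rho=d/n,\qquad \ell=\log(n/d),\qquad \lambda=1/\ell .
$$
For whitened data, define the Fourier version of the vectors of Blanchard et al.:
$$
\widehat\beta(t)=\mathbb E_n\big[(y-\mathrm it)e^{\mathrm it^\top y}\big],\qquad t\in\mathbb R^d .
$$
A *grid* is a finite subset of the ball $\{|t|\le\ell\}$ that comes within $1/\ell$ of every point of the ball. A cubic grid has at most $(C_0\ell^2)^d$ points, for an absolute constant $C_0$.

> **Input:** samples $x_1,\dots,x_n$.
>
> **Step 1.** Set $y_i=F(x_i-\bar x)$ with $F=O\widehat\Sigma^{-1/2}$, where $\widehat\Sigma$ is the sample covariance and $O$ is an independent Haar orthogonal matrix.
>
> **Step 2.** Pass once through the vectors $\operatorname{Re}\widehat\beta(t)$ and $\operatorname{Im}\widehat\beta(t)$, for $t$ in a grid. Accept a vector if its distance from the span of those already accepted exceeds $1/\ell$. Let $U\in\mathbb R^{d\times\hat k}$ be an orthonormal basis of the final span.
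>
> **Step 3.** Compute the matrix $\widehat\Gamma$ in (2) below.
>
> **Step 4.** Let $\widehat{\mathcal I}$ be the span of eigenvectors for its $\hat k$ largest eigenvalues $\hat\gamma_1,\dots,\hat\gamma_{\hat k}$.
>
> **Output:** $\widehat{\mathcal L}=F^\top\widehat{\mathcal I}$.

If $\ell\le1$, $\widehat\Sigma$ is singular, or $\hat k=0$, the output is $\{0\}$. The random rotation makes the algorithm affine equivariant in distribution.

### 3.2 Log-Density Gradients on the Screened Subspace

Let $\mathbb H$ be the reproducing kernel Hilbert space of $e^{-|z-z'|^2/2}$ on $\mathbb R^{\hat k}$. We use the gradient model $g(y)=-y+h(U^\top y)$ with $h\in\mathbb H^d$, and minimize
$$
\mathbb E_n\big[|g|^2+2\operatorname{div}g\big]+\lambda\sum_j\|h_j\|_{\mathbb H}^2 .
$$
Define $H:\mathbb H\to\mathbb R^d$ and a self-adjoint $G:\mathbb H\to\mathbb H$ by
$$
Hf=\mathbb E_n\big[yf(U^\top y)-U\nabla f(U^\top y)\big],\qquad \langle f,Gf\rangle=\mathbb E_n f(U^\top y)^2 .
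$$
The minimizer is $\hat h_j=(G+\lambda)^{-1}H^*e_j$. We set
$$
\widehat\Gamma=H(G+\lambda)^{-1}H^*,\tag{2}
$$
whose entries are $\mathbb E_n[\hat h_j\hat h_l]+\lambda\langle\hat h_j,\hat h_l\rangle$. This is the LSNGCA matrix with the penalty term added.

The matrix has a closed form. Let $P=UU^\top$, $\kappa_{ij}=e^{-|P(y_i-y_j)|^2/2}$ and $w_{ij}=y_j+P(y_j-y_i)$. Let $D$ have rows $n^{-1}\sum_j\kappa_{ij}w_{ij}^\top$. The reproducing property and the Woodbury identity give
$$
\lambda\widehat\Gamma=n^{-2}\sum_{i,j}\kappa_{ij}\big(w_{ji}w_{ij}^\top+P\big)-D^\top(\kappa+n\lambda I)^{-1}D .
$$
Steps 1, 3 and 4 therefore take $O(n^3)$ operations.

Fitting a score relative to a Gaussian reference also appears in Baptista et al. (2024) and Chen and van Leeuwen (2026). Formula (2) is a regularized, infinite-dimensional analogue of the optimal weighting that Fan and Zhong (2018) use for finitely many vectors.

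## 4 Theoretical Analysis

Let $b(h)=E[zh(z)-\nabla h(z)]$ for $z\sim q$. Define a $k\times k$ matrix $V$ by
$$
a^\top Va=\inf\big\{Eh(z)^2:\ h\in C_c^\infty(\mathbb R^k),\ b(h)=a\big\},\qquad \tau=\operatorname{tr}V .\tag{3}
$$
This is a dual form of the variational definition of Fisher information (Huber, 1981). Lemma 5 shows that $V$ is always finite, and that there is a function $\omega\in L^2(q)^k$ with
$$
E[\omega\omega^\top]=V,\qquad E[\omega h]=Vb(h)\quad\text{for all }h\in C_c^\infty .\tag{4}
$$
If $q$ has finite Fisher information, put $\nu=\nabla\log q+z$ and $\Gamma=E[\nu\nu^\top]$. Then $V=\Gamma^{-1}$ and $\omega=\Gamma^{-1}\nu$. So the matrix that LSNGCA sets out to diagonalize is the information matrix of the problem.

Write
$$
T_n=\sqrt{n/m}\;\widehat\Pi_{21},\qquad W_n=\frac1{\sqrt{nm}}\sum_{i=1}^n\xi_i\,\omega(z_i)^\top .
$$

**Theorem 1.** *Fix $k$ and $q$. Let $d=d_n>k$ satisfy $d/n\to0$, and let the data follow any sequence of distributions in $\mathcal P_d(q)$. Then screened LSNGCA has the following properties.*

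1. *$\Pr(\hat k=k)\to1$, $\|T_n-W_n\|_F=o_p(1)$, and $n\Delta/m=\|W_n\|_F^2+o_p(1)$.*
2. *If $m$ is fixed, $n\Delta$ converges in distribution to $\sum_{j=1}^k v_j\chi^2_{m,j}$, where the $v_j$ are the eigenvalues of $V$ and the chi-square variables are independent. If $m\to\infty$, then $n\Delta/m\to\tau$ in probability.*
3. *$\sum_{j\le\hat k}1/\hat\gamma_j\to\tau$ in probability.*
4. *For any deterministic unit vectors $v=v_n\in\mathbb R^m$, $\sqrt n\,\widehat\Pi_{21}^\top v$ converges in distribution to $N(0,V)$.*

In particular, $\mathcal D(\widehat{\mathcal L},\mathcal L)=O_p(n^{-1/2})$ for every fixed distribution of the form (1). The next theorem shows that the constant cannot be lowered.

**Theorem 2.** *For all $n\ge1$, $d>k$ and $N>0$, every estimator, including one that knows $q$, satisfies*
$$
\sup_{\mathcal P_d(q)}E\Delta\ \ge\ \frac{m\tau}{n+4m\tau},\qquad\quad
\sup_{\mathcal P_d(q)}E\min\Big\{\frac{n\Delta}m,N\Big\}\ \ge\ \tau\,\frac{1-4Nm/n}{1+28\tau/N}.
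$$
*Both bounds remain true when the supremum is restricted to $\mu=0$ and orthogonal $M$.*

Let $\mathcal R_{n,N}$ be the minimax value of the truncated risk above. The risk of screened LSNGCA is constant on $\mathcal P_d(q)$, and $E\|W_n\|_F^2=\tau$. So for $d=o(n)$ the two theorems give
$$
\lim_{N\to\infty}\liminf_{n\to\infty}\mathcal R_{n,N}=\lim_{N\to\infty}\limsup_{n\to\infty}\mathcal R_{n,N}=\tau ,
$$
and one algorithm attains this value for all $q$. Knowing $q$, $k$, the mean and the covariance brings no first-order gain. If $\tau>0$, the first bound shows that the minimax risk can vanish only when $d=o(n)$.

For fixed $d$, the algorithm runs in polynomial time. For growing $d$, the screening step is exponential in $d$. Statistical-query lower bounds suggest that this cannot be avoided in general (Diakonikolas et al., 2017). The expensive search is needed only to obtain a rough estimate.

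**Corollary 3.** *Let $\mathcal S$ be an $r$-dimensional subspace, possibly computed from the same data. Suppose that for some fixed $c_0>0$, with probability tending to one, every unit vector of $\Sigma^{1/2}\mathcal L$ has a projection of length at least $c_0$ onto $\Sigma^{1/2}\mathcal S$. In Step 2, use a grid of the radius-$\ell$ ball of $F^{-\top}\mathcal S$. Then parts 1–3 of Theorem 1 hold, and the cost is $O(n^3+nd(C_0\ell^2)^r)$.*

Thus any polynomial-time estimate of bounded dimension with nonvanishing overlap can be made optimal in polynomial time.

In fixed dimension, the parametric rate needs no moments at all. We use the Gaussian damping of Anderson et al. (2015).

**Corollary 4.** *Fix a distribution of the form (1) in which $q$ is irreducible and not supported on an affine hyperplane, but need not have any moments. Keep each $x_i$ independently with probability $e^{-|x_i|^2}$, and run the algorithm on the retained points. Then $\Pr(\hat k=k)\to1$ and $\mathcal D(\widehat{\mathcal L},\mathcal L)=O_p(n^{-1/2})$.*

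The proof has two parts. The first shows that the noise block of $\widehat\beta$ has a Lipschitz constant of order $\sqrt\rho$, up to powers of $\ell$. The screening error therefore affects the output only at order $\rho$, and no sample splitting is needed.

The second part integrates by parts along rotations. The argument belongs to the Cramér–Rao and van Trees family (Gill and Levit, 1995; see Azaïs et al., 2026, for a spherical version for spiked tensors). Identity (4) lets us carry it out without a density.

## 5 Illustration on Standard Signals

For a unit-variance Laplace signal, the Fisher information is 2, so $V=1$. For the standardized density proportional to $e^{-s^4}$, the Fisher information is $12\{\Gamma(3/4)/\Gamma(1/4)\}^2\approx1.371$, so $V\approx2.70$.

The artificial data of Sasaki et al. have $d=10$ and two independent signal coordinates. The limiting distribution of $n\Delta$ has mean $16$ in their super-Gaussian example and about $43.1$ in their sub-Gaussian example. The latter is therefore harder for every method.

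If $q$ has an atom, then $V=0$ by Lemma 5. In that case Theorem 1 gives $\Delta=o_p(d/n)$, which is faster than the parametric rate.

## 6 Conclusion

We determined the first-order minimax error of NGCA for every signal distribution with finite covariance and every $d=o(n)$. A screened version of LSNGCA attains it without knowing the signal distribution or its dimension. The upper bounds are asymptotic, with $k$ and $q$ fixed, and we do not claim uniformity in $q$. When $V=0$, the exact faster rate is not determined here.

## Appendix A: Proofs

Write $\|f\|_n^2=\mathbb E_n|f|^2$, and let $\|\cdot\|$ be the operator norm. We write $X=\widetilde O(r)$ if $\|X\|\le\ell^{c}r$ with probability tending to one, for some fixed $c$. Since $\ell\to\infty$ and $d\le(k+1)m$, a term $O_p(r)$ is $\widetilde O(r)$, and a term $\widetilde O(\rho)$ is $o_p(\sqrt{m/n})$.

We use the following standard facts (Vershynin, 2018, Chapters 2, 4 and 5).

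- For independent centered $X_i$, the probability $\Pr(|\mathbb E_nX|>\epsilon)$ is at most $2\exp(-cn^2\epsilon^2/\sum_i\|X_i\|_{\psi_2}^2)$ (Hoeffding). It is also at most $2\exp(-cn\min\{\epsilon^2/L^2,\epsilon/L\})$ with $L=\max_i\|X_i\|_{\psi_1}$ (Bernstein).
- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-cu^2}$.
- $\|\mathbb E_n\xi\xi^\top-I\|=O_p(\sqrt\rho)$.
- A ball or sphere of radius $r\ge\epsilon$ in $\mathbb R^d$ has an $\epsilon$-net with at most $(3r/\epsilon)^d$ points. In particular, $\rho$-nets at radius 1 or $\ell$ have $e^{O(d\ell)}$ points.

### A.1 Part One: Error of Screened LSNGCA

#### Step 1.1

We begin with the population quantities. Let $b_s=E[(z-\mathrm is)e^{\mathrm is^\top z}]$.

**Lemma 5.** *There are $s_1,\dots,s_J\in\mathbb R^k$ and $c_1>0$ such that $\max_j|u^\top b_{s_j}|\ge c_1$ for all unit $u\in\mathbb R^k$. Formula (3) defines a finite positive semidefinite matrix, and (4) holds for some $\omega$. If $q$ has finite Fisher information, then $V=\Gamma^{-1}$ and $\omega=\Gamma^{-1}\nu$. If $q$ has an atom, then $V=0$.*

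*Proof.* Suppose that $u^\top b_s=0$ for all $s$, with $|u|=1$. The characteristic function $\phi$ of $q$ then satisfies $\partial_u\phi(s)=-(u^\top s)\phi(s)$. Hence $\phi(s+ru)=\phi(s)e^{-r^2/2}$ for $s\perp u$, which contradicts irreducibility. Compactness of the unit sphere gives the first claim.

By smooth cutoff, each $b_s$ is a limit of values of $b$ on complex $C_c^\infty$ functions. So $b$ maps the real space $C_c^\infty$ onto $\mathbb R^k$. Choose $h_j$ with $b(h_j)=e_j$. Let $\mathcal N$ be the closure of $\ker b$ in $L^2(q)$, and let $\omega_j$ be the component of $h_j$ orthogonal to $\mathcal N$. For any $h\in C_c^\infty$ we have $h-\sum_jb(h)_jh_j\in\ker b$, so the component of $h$ orthogonal to $\mathcal N$ is $b(h)^\top\omega$. The infimum in (3) is therefore $E(a^\top\omega)^2$, and (4) follows.

With finite Fisher information, $b(h)=E[\nu h]$. The matrix $\Gamma$ is invertible because $b$ is onto. Since $C_c^\infty$ is dense in $L^2(q)$ and the $h_j$ can correct the constraint, the infimum may be taken over $L^2(q)$. Its minimizer is $a^\top\Gamma^{-1}\nu$.

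If $z_0$ is an atom, take $h_\epsilon(z)=\epsilon\varphi((z-z_0)/\epsilon)$ with $\varphi\in C_c^\infty$. Then $Eh_\epsilon^2\to0$, while $b(h_\epsilon)\to-q(\{z_0\})\nabla\varphi(0)$. As $\nabla\varphi(0)$ is arbitrary, $V=0$. ∎

#### Step 1.2

Next we choose coordinates. By equivariance, assume $\mu=0$ and $M=I$. Let $S$ be the sample covariance of the $z_i$, and set
$$
\tilde z_i=S^{-1/2}(z_i-\bar z),\qquad C=\mathbb E_n\xi\tilde z^\top,\qquad R=\mathbb E_n\xi\xi^\top-\bar\xi\bar\xi^\top-CC^\top,
$$
$$
\tilde\xi_i=R^{-1/2}(\xi_i-\bar\xi-C\tilde z_i).
$$
The vectors $(\tilde z_i,\tilde\xi_i)$ are exactly whitened, so they differ from the algorithm's $y_i$ by an orthogonal matrix. Removing that matrix only rotates the grid. Every bound below holds simultaneously for all grids, so we may take
$$
y_i=\binom{\tilde z_i}{\tilde\xi_i},\qquad F=\begin{pmatrix}S^{-1/2}&0\\-R^{-1/2}CS^{-1/2}&R^{-1/2}\end{pmatrix}.
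$$

The law of large numbers gives $S\to I$ and $\|\tilde z-z\|_n\to0$. Given the $z_i$, the matrix $\sqrt n(\bar\xi,C)$ is standard Gaussian. Therefore $\bar\xi$, $C$ and $R-I$ are $O_p(\sqrt\rho)$. With $y_i^\circ=(\tilde z_i,\xi_i)$, it follows that
$$
\sup_{|a|=1}\|a^\top(y-y^\circ)\|_n=O_p(\sqrt\rho).\tag{5}
$$
In particular, $\sup_{|a|=1}\|a^\top y^\circ\|_n\le2$ with probability tending to one.

Exact whitening and the Cauchy–Schwarz inequality give the deterministic bounds
$$
\widehat\beta(0)=0,\qquad|\widehat\beta(t)|\le1+|t|,\qquad|\widehat\beta(t)-\widehat\beta(t')|\le(2+|t|)\,|t-t'| .\tag{6}
$$

#### Step 1.3

The noise block of $\widehat\beta$ is much smoother than (6) indicates.

**Lemma 6.** *(a) On $\{|t|\le\ell\}$, the map $\widehat\beta_2$ is Lipschitz with constant $\widetilde O(\sqrt\rho)$.*

*(b) For each fixed $s\in\mathbb R^k$, $\ \sup_{|w|\le\ell}|\widehat\beta_1(s,w)-e^{-|w|^2/2}b_s|=o_p(1)$.*

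*Proof.* We apply all concentration bounds conditionally on the $z_i$. Throughout, $v$ is a unit vector in the noise block.

*Truncation.* For fixed $v$, the quantity $\|(|v^\top\xi|-\ell)_+\|_n$ is an $n^{-1/2}$-Lipschitz function of the noise. Its mean is at most $e^{-\ell^2/4}$, which is at most $\sqrt\rho$ when $\ell\ge2$. It exceeds its mean by $\ell\sqrt\rho$ with probability at most $e^{-cd\ell^2}$. It is also 2-Lipschitz in $v$ with probability tending to one. A union bound over a $\rho$-net shows that its supremum over $v$ is $\widetilde O(\sqrt\rho)$. Hence, uniformly in $v$ and in $\alpha,\alpha'\in\mathbb R^n$,
$$
\big\|v^\top\xi\,(e^{\mathrm i\alpha}-e^{\mathrm i\alpha'})\big\|_n\le\ell\|\alpha-\alpha'\|_n+\widetilde O(\sqrt\rho).\tag{7}
$$

*The derivative on a net.* For a unit vector $a\in\mathbb R^d$, the derivative of $v^\top\widehat\beta(t)$ in direction $a$ is $\mathrm iJ_y(t,a,v)$, where
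$$
J_y(t,a,v)=\mathbb E_n\big[\Phi\, e^{\mathrm it^\top y}\big],\qquad \Phi=(v^\top y-\mathrm iv^\top t)(a^\top y)-v^\top a .
$$
Consider $J_{y^\circ}$ at a fixed triple with $|t|\le\ell$. Its summands are conditionally independent. They have mean zero by Gaussian integration by parts in direction $v$.

Since $J_{y^\circ}$ is linear in $a=(a_1,a_2)$, we treat the two blocks separately. The $i$th summand of the $a_1$ part has $\psi_2$-norm $O(\ell|a_1^\top\tilde z_i|)$, and $\sum_i(a_1^\top\tilde z_i)^2\le n$. The summands of the $a_2$ part have $\psi_1$-norm $O(\ell)$. Because $\ell\sqrt\rho\le1$, the Hoeffding and Bernstein inequalities give
$$
\Pr\big(|J_{y^\circ}|>\ell^2\sqrt\rho\ \big|\ z_1,\dots,z_n\big)=O(e^{-cd\ell^2}).
$$
Thus $J_{y^\circ}=\widetilde O(\sqrt\rho)$ uniformly over the product of $\rho$-nets for $t$, $a$ and $v$.

*Extension from the net.* Given $(t,a,v)$, let $(t',a',v')$ be a nearest net point. Let $\Phi'$ be the factor in $J_{y^\circ}(t',a',v')$, and put $\alpha=t^\top y$ and $\alpha'=t'^\top y^\circ$. By (5) and Cauchy–Schwarz, both $\mathbb E_n|\Phi-\Phi'|$ and $\|\alpha-\alpha'\|_n$ are uniformly $\widetilde O(\sqrt\rho)$. Moreover,
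$$
\mathbb E_n\big|\Phi'(e^{\mathrm i\alpha}-e^{\mathrm i\alpha'})\big|\le2\big\|v'^\top\xi\,(e^{\mathrm i\alpha}-e^{\mathrm i\alpha'})\big\|_n+(2\ell+1)\|\alpha-\alpha'\|_n,
$$
which is $\widetilde O(\sqrt\rho)$ by (7). Hence $\sup|J_y|=\widetilde O(\sqrt\rho)$. This proves (a).

For (b), let $\zeta_i=(\tilde z_i-\mathrm is)e^{\mathrm is^\top\tilde z_i}$. Then $\|\zeta\|_n^2=k+|s|^2$, $\mathbb E_n\zeta\to b_s$, and $\widehat\beta_1(s,w)=\mathbb E_n[\zeta e^{\mathrm iw^\top\tilde\xi}]$. By (5), replacing $\tilde\xi$ with $\xi$ and $w$ with a point of a $\rho$-net costs $\widetilde O(\sqrt\rho)$. At each net point, Hoeffding's inequality gives
$$
\big|\mathbb E_n[\zeta(e^{\mathrm iw^\top\xi}-e^{-|w|^2/2})]\big|\le\ell\sqrt\rho
$$
except with probability $O(e^{-cd\ell^2})$. A union bound finishes the proof. ∎

#### Step 1.4

We now analyze the screening step. Let $U_0=\binom{I_k}{0}$.

**Lemma 7.** *With probability tending to one, $\hat k=k$. The basis $U$ can be chosen so that $U-U_0=\widetilde O(\sqrt\rho)$.*

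*Proof.* By (6) and Lemma 6(a), every candidate vector has norm at most $1+\ell$ and second block $\widetilde O(\sqrt\rho)$. Apply Gram–Schmidt to the accepted vectors. Each normalization divides by a number larger than $1/\ell$. By induction, the first $\min\{\hat k,k+1\}$ orthonormal vectors have second blocks $\widetilde O(\sqrt\rho)$. Any $(k+1)$-dimensional subspace contains a unit vector orthogonal to $\mathcal L_0$. Hence $\hat k\le k$ with probability tending to one.

Suppose that $\hat k<k$. Then some unit $u\in\mathcal L_0$ is orthogonal to all accepted vectors, so $|u^\top\widehat\beta(t)|\le\sqrt2/\ell$ on the grid. By (6), $|u^\top\widehat\beta(s_j,0)|=O(1/\ell)$ for all $j\le J$. By Lemmas 5 and 6(b), this event has probability tending to zero.

Finally, rotate the basis so that $U_1$ is symmetric positive semidefinite. Since $U_1^2=I-U_2^\top U_2$, we get $\|U-U_0\|\le2\|U_2\|$. This rotation does not change $\widehat\Gamma$. ∎

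#### Step 1.5

Let $H^0$ and $G^0$ be the operators obtained with $U_0$ in place of $U$, and define
$$
K=H^0_1(G^0+\lambda)^{-1}H_1^{0*},\qquad B=H^0_2(G^0+\lambda)^{-1}H_1^{0*}.
$$
The objects $H_1^0$, $G^0$ and $K$ depend only on the $z_i$.

Let $\gamma=N(0,I_k)$. The elements of $\mathbb H$ are the real functions $f(z)=\int e^{\mathrm is^\top z}\tilde f(s)\,\gamma(ds)$, with $\|f\|_{\mathbb H}=\|\tilde f\|_{L^2(\gamma)}$. Consequently $|f|$ and $|\nabla f|$ are bounded by $\|f\|_{\mathbb H}$, the gradient is Lipschitz, and
$$
Hf=\int\widehat\beta(Us)\,\tilde f(s)\,\gamma(ds).
$$
In this integral, the region $|s|>\ell$ contributes $O(e^{-\ell^2/8})=O(\rho)$ in operator norm, by (6). On $|s|\le\ell$ we use (6) and Lemmas 6(a) and 7. This gives
$$
H^0=O(1),\qquad H-H^0=\widetilde O(\sqrt\rho),\qquad H_2^0=\widetilde O(\sqrt\rho),\qquad H_2-H_2^0=\widetilde O(\rho).
$$
Also $\|f(U^\top y)-f(U_0^\top y)\|_n\le\|f\|_{\mathbb H}\|U-U_0\|_F$, so $G-G^0=\widetilde O(\sqrt\rho)$. Both resolvents have norm at most $\ell$. Therefore
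$$
\widehat\Gamma_{11}=K+\widetilde O(\sqrt\rho),\qquad\widehat\Gamma_{21}=B+\widetilde O(\rho),\qquad B=\widetilde O(\sqrt\rho),\qquad\widehat\Gamma_{22}=\widetilde O(\rho).\tag{8}
$$

**Lemma 8.** *For each $\epsilon>0$, with probability tending to one, $K$ is invertible and $\operatorname{tr}K^{-1}\le\tau+\epsilon$.*

*Proof.* Choose $h_j\in C_c^\infty$ with $b(h_j)=e_j$ and $\sum_jEh_j^2<\tau+\epsilon/2$. Truncating their Fourier transforms to large balls gives elements of $\mathbb H$ that converge to the $h_j$ uniformly, together with their gradients. After a linear recombination close to the identity, we may therefore assume that $h_j\in\mathbb H$, with the same two properties.

Define $\Psi:\mathbb R^k\to\mathbb H$ by $\Psi e_j=h_j$. The law of large numbers and $\|\tilde z-z\|_n\to0$ give
$$
D_n:=H_1^0\Psi\to I,\qquad\operatorname{tr}\Psi^*(G^0+\lambda)\Psi\to\sum_jEh_j^2 .
$$
So $H_1^0$ is eventually onto, and $K$ is invertible. The operator $(G^0+\lambda)^{-1/2}H_1^{0*}K^{-1}H_1^0(G^0+\lambda)^{-1/2}$ is an orthogonal projector. Hence $D_n^\top K^{-1}D_n\preceq\Psi^*(G^0+\lambda)\Psi$, and the claim follows by taking traces. ∎

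#### Step 1.6

By Lemma 8, the eigenvalues of $K$ stay bounded away from zero. By (8) and Weyl's inequality, the top $k$ eigenvalues of $\widehat\Gamma$ are within $\widetilde O(\sqrt\rho)$ of those of $K$. In particular,
$$
\sum_{j\le k}1/\hat\gamma_j=\operatorname{tr}K^{-1}+o_p(1).\tag{9}
$$
The second block of the eigenvector equation shows that the corresponding eigenvectors have second blocks $\widetilde O(\sqrt\rho)$. Thus $\widehat{\mathcal I}$ is the range of $\binom I\Xi$ for some $\Xi=\widetilde O(\sqrt\rho)$. Since this space is invariant under $\widehat\Gamma$,
$$
\widehat\Gamma_{21}+\widehat\Gamma_{22}\Xi=\Xi\,(\widehat\Gamma_{11}+\widehat\Gamma_{12}\Xi).
$$
With (8), this gives $\Xi=BK^{-1}+\widetilde O(\rho)$. The same bound holds in Frobenius norm, because there are only $k$ columns.

Put $f_j=(G^0+\lambda)^{-1}H_1^{0*}K^{-1}e_j$ and $f=(f_1,\dots,f_k)^\top$. Let $r_i$ be the residual of $f(\tilde z_i)$ after least-squares regression on $(1,\tilde z_i)$. The $r_i$ depend only on the signal sample, and
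$$
BK^{-1}=\mathbb E_n[\tilde\xi f(\tilde z)^\top]=R^{-1/2}\,\mathbb E_n[\xi r^\top].
$$
Let $Y_n=\sqrt{n/m}\;\mathbb E_n[\xi r^\top]$. If $S$ or $K$ is singular, set $Y_n=0$ and $\operatorname{tr}K^{-1}=\infty$. Then
$$
E\big[\|Y_n\|_F^2\ \big|\ z_1,\dots,z_n\big]=\mathbb E_n|r|^2\le\sum_j\langle f_j,(G^0+\lambda)f_j\rangle=\operatorname{tr}K^{-1}.\tag{10}
$$
In particular, $\|Y_n\|_F=O_p(1)$.

The output $F^\top\widehat{\mathcal I}$ is the range of $\binom I\Theta$, where
$$
\Theta=R^{-1/2}\,\Xi\,(I-C^\top R^{-1/2}\Xi)^{-1}S^{1/2}.
$$
Therefore $\|\sqrt{n/m}\,\Theta-Y_n\|_F=o_p(1)$. Since $\widehat\Pi_{21}=\Theta(I+\Theta^\top\Theta)^{-1}$ and $\Delta=\operatorname{tr}\{\Theta^\top\Theta(I+\Theta^\top\Theta)^{-1}\}$, we obtain
$$
\|T_n-Y_n\|_F=o_p(1),\qquad n\Delta/m=\|Y_n\|_F^2+o_p(1).\tag{11}
$$
Write $r_N=E\min\{n\Delta/m,N\}$. Combine (10), (11), the conditional Jensen inequality and Lemma 8. For every fixed $N$, this gives
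$$
r_N\le E\min\{\operatorname{tr}K^{-1},\tau\}+o(1)\le\tau+o(1).\tag{12}
$$

### A.2 Part Two: The Information Bound

#### Step 2.1

Let $X=(x_1,\dots,x_n)$, still with $\mu=0$ and $M=I$. Call a possibly randomized estimator *equivariant* if, for every orthogonal $O$, its output on $OX$ has the distribution of $O$ applied to its output on $X$. Screened LSNGCA is equivariant.

**Lemma 9.** *For any equivariant estimator and any nonnegative $C^1$ function $\chi$,*
$$
E\big[\chi(\Delta)\langle T_n,W_n\rangle\big]\ \ge\ \tau\,E\big[\chi(\Delta)(1-2\Delta)-2\Delta|\chi'(\Delta)|\big].\tag{13}
$$

*Proof.* Fix a coordinate vector $a$ of the signal block and a coordinate vector $v$ of the noise block. Let $u=Va$, regard all three as vectors in $\mathbb R^d$, and put $A=vu^\top-uv^\top$.

For $\varphi\in C_c^\infty(\mathbb R^d)$, apply Gaussian integration by parts in $\xi$, and then (4) conditionally on $\xi$. This gives
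$$
E[\nabla\varphi(x)^\top Ax]=E\big[(v^\top\xi)\{(u^\top z)\varphi-\partial_u\varphi\}\big]=E\big[(v^\top\xi)(a^\top\omega(z))\,\varphi\big].
$$
Let $\sigma=\sum_i(v^\top\xi_i)(a^\top\omega(z_i))$. Apply the last identity to each observation in turn, and integrate along the flow of $A$. For $\varphi\in C_c^\infty(\mathbb R^{dn})$ we get
$$
E\varphi(e^{tA}X)-E\varphi(X)=\int_0^tE\big[\varphi(e^{sA}X)\,\sigma\big]\,ds .
$$
Both sides integrate $\varphi$ against finite signed measures. The identity therefore extends to all bounded Borel $\varphi$.

Take $\varphi(X)=E[f(\widehat\Pi)\mid X]$, where $f(\widehat\Pi)=\chi(\Delta)\,v^\top\widehat\Pi a$. By equivariance, $\varphi(e^{sA}X)=E[f(e^{sA}\widehat\Pi e^{-sA})\mid X]$. This is continuously differentiable in $s$, with bounded derivative, so we may differentiate at $t=0$.

Under the variation $A\widehat\Pi-\widehat\Pi A$, the derivative of $v^\top\widehat\Pi a$ is $u^\top\widehat\Pi a-(u^\top a)\,v^\top\widehat\Pi v$. The derivative of $\Delta$ is $2v^\top\widehat\Pi u$. Summing over all $km$ pairs $(a,v)$ and dividing by $m$ yields
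$$
E\big[\chi(\Delta)\langle T_n,W_n\rangle\big]=E\Big[\chi(\Delta)\Big\{\operatorname{tr}(V\widehat\Pi_{11})-\frac\tau m\operatorname{tr}\widehat\Pi_{22}\Big\}+\frac2m\chi'(\Delta)\operatorname{tr}(\widehat\Pi_{21}V\widehat\Pi_{21}^\top)\Big].
$$
For a projector of any rank, $2\Delta=\operatorname{tr}(I-\widehat\Pi_{11})+\operatorname{tr}\widehat\Pi_{22}$ and $\|\widehat\Pi_{21}\|_F^2\le\Delta$. Together with $0\preceq V\preceq\tau I$ and $m\ge1$, these give (13). ∎

#### Step 2.2

We prove Theorem 2. Given any estimator, replace it by $O^\top\widehat{\mathcal L}(OX)$, with $O$ an independent Haar matrix. The new estimator is equivariant. Its risk at $M=I$ is the average of the original risk over orthogonal $M$. So it suffices to treat equivariant estimators at $M=I$.

Take $\chi\equiv1$ in (13), and put $r=E\Delta$. Since $E\|W_n\|_F^2=\tau$ and $\|T_n\|_F^2\le n\Delta/m$, Cauchy–Schwarz gives $\tau(1-2r)\le\sqrt{nr\tau/m}$. Hence
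$$
r\ge\frac{m\tau}n(1-2r)_+^2\ge\frac{m\tau}n(1-4r),
$$
which is the first bound.

For the second bound, choose a $C^1$ function $\chi_0:[0,\infty)\to[0,1]$ that equals 1 on $[0,\frac12]$, vanishes on $[1,\infty)$, and has $|\chi_0'|\le3$. Put $\chi(\Delta)=\chi_0(n\Delta/(mN))$ and $p=\Pr(n\Delta/m>N/2)$. Then $p\le2r_N/N$.

The right side of (13) is at least $\tau(1-7p-2Nm/n)$. Also $E\|\chi(\Delta)T_n\|_F^2\le r_N$. Expanding the square gives
$$
0\le E\|\chi(\Delta)T_n-W_n\|_F^2\le r_N-\tau+\frac{28\tau r_N}N+\frac{4\tau Nm}n .\tag{14}
$$
Rearranging proves Theorem 2. ∎

#### Step 2.3

We finish the proof of Theorem 1. For screened LSNGCA, (12) and (14) give
$$
\limsup_nE\|\chi(\Delta)T_n-W_n\|_F^2\le28\tau^2/N,\qquad\limsup_n\Pr(\chi(\Delta)\ne1)\le2\tau/N .
$$
Since $N$ is arbitrary, $\|T_n-W_n\|_F=o_p(1)$. With (11) and Lemma 7, this proves part 1.

Given the $z_i$, the rows of $\sqrt m\,W_n$ are independent $N(0,\mathbb E_n\omega\omega^\top)$ vectors. As $\mathbb E_n\omega\omega^\top\to V$, part 2 follows.

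Combine (12) with (14) and let $N\to\infty$. This shows that $E\min\{\operatorname{tr}K^{-1},\tau\}\to\tau$. With Lemma 8, we conclude that $\operatorname{tr}K^{-1}\to\tau$ in probability. Part 3 follows from (9).

For part 4, let $Z_n=T_n-W_n$. Rotating all the $\xi_i$ by an orthogonal $Q$ preserves the data distribution. By equivariance, $QZ_n$ has the same distribution as $Z_n$. So for every $\epsilon>0$,
$$
E\big[m|Z_n^\top v|^2\,\mathbf 1\{\|Z_n\|_F\le\epsilon\}\big]=E\big[\|Z_n\|_F^2\,\mathbf 1\{\|Z_n\|_F\le\epsilon\}\big]\le\epsilon^2 .
$$
Hence $\sqrt m\,Z_n^\top v=o_p(1)$, and
$$
\sqrt n\,\widehat\Pi_{21}^\top v=n^{-1/2}\sum_i\omega(z_i)\,v^\top\xi_i+o_p(1).
$$
The $v^\top\xi_i$ are standard normal and independent of the signal, so the central limit theorem applies. ∎

### A.3 Part Three: The Corollaries

#### Step 3.1

We prove Corollary 3. In the coordinates of Step 1.2, $\|F-I\|=o_p(1)$. So, with probability tending to one, every unit vector of $\mathcal L_0$ has a projection of length at least $c_0/2$ onto $F^{-\top}\mathcal S$. For each $j\le J$, that subspace then contains a point $(s_j,w_j)$ of norm at most $2|s_j|/c_0$.

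Use these points in place of $(s_j,0)$ in the proof of Lemma 7. Lemma 6(b) is uniform in $w$, and the factors $e^{-|w_j|^2/2}$ are bounded away from zero. So Lemma 7 remains true, and so do (9) and (11).

The quantities $K$ and $Y_n$ do not depend on the grid. The proof of Theorem 1 showed that $\|Y_n-W_n\|_F=o_p(1)$ and $\operatorname{tr}K^{-1}\to\tau$. Parts 1–3 follow. Each grid point costs $O(nd)$ operations, which gives the stated running time. ∎

#### Step 3.2

We prove Corollary 4. The number of retained points divided by $n$ tends to a positive constant. Given that number, the points are independent and identically distributed.

In the coordinates $(z,\xi)$, their distribution is proportional to $e^{-Q(z,\xi)}q(dz)\,d\xi$, where $Q$ is a quadratic polynomial with positive definite leading part. Completing the square in $\xi$ gives a signal distribution $q'(dz)\propto e^{-Q'(z)}q(dz)$ and an independent Gaussian vector. Here $Q'$ is again quadratic with positive definite leading part. The coordinate $z$ is unchanged, so the index space is unchanged. The distribution $q'$ has all moments and a nonsingular covariance.

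It remains to check that $q'$ is irreducible. Suppose that it has an independent Gaussian coordinate $\eta$ in affine coordinates $(z',\eta)$. Then $q=e^{-Q''(z',\eta)}q''(dz')\,d\eta$ for some measure $q''$ and some polynomial $Q''$ of degree at most two. Because $q$ has finite mass, the coefficient of $\eta^2$ in $Q''$ is positive. Completing the square produces an independent Gaussian coordinate of $q$, which is a contradiction.

After standardizing $q'$, Theorem 1 applies to the retained sample. ∎
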